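# THE LIMIT OF MEMORIZATION MITIGATION IN FINE-GRID KOLMOGOROV–ARNOLD NETWORKS UNDER INDEX-BLIND TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regularizers such as Curvature-Guided Basis Perturbations (CURB) slow the fitting of corrupted labels in Kolmogorov–Arnold Networks (KANs). We ask how much memorization can be removed while the network still learns. We treat fine grids and *index-blind* training, which handles the first-layer spline coefficients symmetrically. With a spline-only first layer and i.i.d. initialization, this class contains SGD, Adam, SAM, DropKAN and CURB at every width and depth, without any kernel approximation. Take Poisson($N$) uniform inputs in $[0,1]^d$, standard Gaussian label noise, and a $C^1$ target whose partial derivatives are nonzero almost everywhere. For grid size $G$ and degree $p$, put $I=G(1-e^{-N/G})e^{-pN/G}$. If $pN/G\to\infty$ and $I\ge N^{1/3}\log N$, every consistent index-blind learner has total memorization at least $(d-o(1))I/N$. For additive targets, a new basis perturbation attains this bound, including its constant. In one-layer KANs of fixed degree, consistent CURB gradient flow from zero, tuned without the labels, exceeds the bound by a factor $\Omega(e^{pN/G})$. An example shows that the threshold $N^{1/3}$ is sharp up to logarithms.

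## 1 INTRODUCTION

A network that responds to a corrupted label also changes its predictions on clean inputs. Kolmogorov–Arnold Networks (Liu et al., 2025) are known to suffer from this effect (Shen et al., 2025), so it matters how far regularization can suppress it.

Anonymous (2026) quantify the effect for a two-layer KAN with a frozen, localized tangent kernel. A label whose corruption is fitted to a fraction $\alpha_c$ causes memorization $M_c=\Theta(\alpha_c^2\sqrt p/G)$. They then introduce CURB to slow the growth of $\alpha_c$. Their law places no limit on mitigation, since a network that ignores its labels has $\alpha_c=0$. A limit can appear only when the network is also required to learn the target.

We find this limit on fine grids. It comes from a symmetry of standard training. An optimizer is never told which spline coefficients are neighbors, and can discover this only from samples that activate both. Along each input coordinate, the samples therefore form *islands* of overlapping basis functions, like reads in genome sequencing. The position of an island must be inferred from its labels, and their noise passes into the prediction. We show that each island costs $1/N$ in memorization, whatever the upper layers do.

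The same picture suggests a regularizer. CURB perturbs each atom independently. If neighboring atoms instead exchange mass, noise is averaged across whole islands and the limit is reached.

**Our contributions.** We assume uniform inputs, a Poisson sample size and Gaussian label noise.

- **A lower bound at every depth.** When $pN/G\to\infty$ and the island count satisfies $I\ge N^{1/3}\log N$, every consistent index-blind learner has total memorization at least $(d-o(1))I/N$. This holds for each nondegenerate $C^1$ target separately (Theorem 5). It can fail when $I\le N^{1/3}/\log N$ (Proposition 6).
- **A matching construction.** In the same regime, exchange perturbations attain the bound for additive targets (Theorem 7 and Corollary 8).
- **An exponential gap to CURB.** In one-layer KANs of fixed degree, consistent gradient flow from zero with independent atom noise and label-independent tuning has total memorization $\Omega(G/N)$ (Proposition 9). The optimum is of order $(G/N)e^{-pN/G}$.

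## 2 RELATED WORK

**Existing KAN theory treats particular algorithms or approximation power.** Anonymous (2026) analyze frozen-kernel dynamics, and Wang et al. (2026) prove upper bounds for gradient descent on two-layer KANs. Ni et al. (2026) prove lower bounds for spline-only KANs of any depth, which concern approximation. Difference penalties on spline coefficients go back to Eilers & Marx (1996). Bagrow (2026) develops them for KANs, obtains a grid-independent noise bound for linear fits, and remarks that penalties evaluated on the data leave unvisited regions unconstrained. We determine the exact cost of knowing the grid only through the data. We know of no earlier memorization lower bound for nonlinear KAN training at arbitrary depth.

**Symmetry is an established source of lower bounds.** The method is used by Ng (2004), Li et al. (2021) and Abbe & Boix-Adserà (2022). The closest result is that of Warmuth et al. (2024), who bound the risk of rotation-invariant learners on noisy linear targets. Their argument averages over a group that preserves the input law. Overlapping splines admit no nontrivial relabelling with this property, so we use symmetries that depend on the sample. The statistical cost of an unknown ordering is studied by Gao et al. (2015) and Pananjady & Samworth (2020), who obtain minimax rates. Our bound has a sharp constant, holds at a fixed target, and constrains the noise response of every consistent learner, however slowly it converges.

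**Several ingredients are classical.** Counting islands is the idea of Lander & Waterman (1988). Our likelihood-ratio argument combines the ideas behind the Chapman–Robbins (1951) and van Trees inequalities (Gill & Levit, 1995); Derumigny & Schmidt-Hieber (2023) derive related variance bounds from bias constraints. That training noise acts as a quadratic penalty is well known (Bishop, 1995). Feldman (2020) shows that long-tailed data make memorization necessary. Here the data are uniform, and the necessity comes from the basis.

## 3 PRELIMINARIES AND MEMORIZATION SETUP

**B-spline KANs.** Let $B_0,\dots,B_{G+p-1}$ be the uniform B-spline atoms of degree $p\ge1$, where $B_k$ has support $[(k-p)/G,(k+1)/G]$. They are nonnegative and sum to one on $[0,1]$. On the *cell* $[b/G,(b+1)/G)$, the *active* atoms are $b,\dots,b+p$. We write a KAN as

$$\hat f(x)=\Psi(h(x)),\qquad h_j(x)=\sum_{i=1}^d\sum_k a_{jik}B_k(x_i).\tag{1}$$

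The map $\Psi$ collects all later layers and is unrestricted. A linearized KAN also has this form, with the first layer doubled.

**Corrupted labels.** The inputs $X=(x^{(c)})_{c\le n}$ are i.i.d. uniform on $[0,1)^d$, with $n\sim\mathrm{Poisson}(N)$. The labels are $y^{(c)}=f(x^{(c)})+\epsilon_c$, with independent standard Gaussian $\epsilon_c$. We fix $f$ and $d$ and let $N\to\infty$. The learner, its architecture, $G$ and $p$ may depend on $N$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, and $|\cdot|$ for the Euclidean norm.

**Memorization.** Let $\hat f^{(c)}$ be trained with the same random seed $\omega$ as $\hat f$, but with $\epsilon_c$ set to zero. Following Anonymous (2026), put $\Delta_c=(\hat f-\hat f^{(c)})/\epsilon_c$, $\alpha_c=\Delta_c(x^{(c)})$ and $M_c=\|\Delta_c\|^2$. The *total memorization* and the *risk* are

$$\mathcal M=\mathbb E\sum_c\epsilon_c^2M_c,\qquad \mathcal R=\mathbb E\|\hat f-f\|^2.\tag{2}$$

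For learners that are linear in the labels, $\mathcal M=\mathbb E\sum_cM_c$. A learner is *consistent* if $\mathcal R\to0$.

**Index-blind training.** The *record* of a coordinate value $z$ is the set of pairs $(k,Gz-k)$ over its active atoms. A *relabelling* $\pi$ consists of one permutation $\pi_i$ of the interior indices $\{p,\dots,G-1\}$ for each coordinate, with all other indices fixed. It replaces each pair $(k,s)$ in coordinate $i$ by $(\pi_i(k),s)$.

**Definition 1** (Index-blind learner)**.** *A learner maps a training set to a random network (1). It is index-blind if the following holds whenever two training sets have the same labels and a relabelling $\pi$ carries the records of the first to those of the second. The output on the second set has the law of the output on the first, with each $a_{jik}$ moved to index $\pi_i(k)$.*

**Lemma 2** (Standard training is index-blind)**.** *Suppose the coefficients of each first-layer edge are initialized i.i.d., independently of all other parameters. Then training by gradient descent, SGD, momentum, Adam, SAM or ASAM is index-blind. This remains true with weight decay, DropKAN, CURB with the uniform reference measure, and model selection on a held-out part of the sample.*

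First-layer base branches, input noise, grid extension and penalties over the whole grid use positional information. They generally fall outside the class.

## 4 HOW KAN BASES LIMIT MITIGATION: LOWER BOUNDS

An atom is *touched* if it is active on some sample. The records show how touched atoms overlap, which leads to the following notion. All proofs are in Appendices A and B.

**Definition 3** (Islands and coverage)**.** *In a given coordinate, join two samples if they share an active atom. The connected components are the islands. The coverage $\kappa$ and the island count $I$ are*

$$\kappa=\frac{pN}{G},\qquad I=G\,(1-e^{-N/G})\,e^{-\kappa}.\tag{3}$$

Up to boundary effects, $I$ is the expected number of islands per coordinate. It satisfies

$$\frac{e^{-\kappa}}{1+\kappa}\le\frac IN\le e^{-\kappa}.\tag{4}$$

### 4.1 Bounded Coverage: Learning Fails

On the finest grids, a positive fraction of test points activate only untouched atoms.

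**Proposition 4** (Coverage is necessary)**.** *If $f$ is continuous and nonconstant and $\kappa$ stays bounded, no index-blind learner is consistent.*

### 4.2 Growing Coverage: Grid Size Raises the Floor, Spline Degree Lowers It

When $\kappa\to\infty$, most atoms are touched, but the islands must still be located. Our main regime is

$$\kappa\to\infty,\qquad I\ge N^{1/3}\log N.\tag{5}$$

It contains all grids with $pN/(\nu\log N)\le G\ll pN$, for any fixed $\nu\in(0,2/3)$. Define

$$\gamma_i(z)=\mathbb E\big[(\partial_if(x))^2\mid x_i=z\big],\qquad d_f=\sum_{i=1}^d\mathrm{Leb}\{z:\gamma_i(z)>0\}.$$

Then $d_f>0$ for every nonconstant $C^1$ target, and $d_f=d$ if all partial derivatives are nonzero almost everywhere.

**Theorem 5** (Lower bound on memorization)**.** *Let $f\in C^1([0,1]^d)$ and assume (5). Every consistent index-blind learner satisfies*

$$\mathcal M\ \ge\ (d_f-o(1))\,\frac GN\,(1-e^{-N/G})\,e^{-pN/G}.\tag{6}$$

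*The same lower bound holds for the risk $\mathcal R$ of every index-blind learner, consistent or not.*

Theorem 5 applies even to a learner designed with knowledge of $f$. The floor increases with $G$ and decreases exponentially with $p$. Both trends are opposite to those of the matched-fit law $\alpha_c^2\sqrt p/G$. The results are compatible, since that law holds the corruption fit fixed and Theorem 5 requires successful learning.

### 4.3 Few Islands: The Floor Collapses

An island has length about $1/I$, and its labels locate it to within about $\sqrt{I/N}$. These scales meet at $I=N^{1/3}$. With fewer islands, the labels can reveal the order of the large ones exactly.

**Proposition 6** (The threshold is sharp up to logarithms)**.** *Let $d=1$ and $f(z)=z$. If $I\to\infty$ and $I\le N^{1/3}/\log N$, some consistent index-blind learner has $\mathcal M=O(N^{-A})$ for every $A>0$.*

For this target, the least possible memorization drops from about $N^{-2/3}$ to below every power of $N$ as $I$ crosses $N^{1/3}$.

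## 5 EXCHANGE PERTURBATIONS: REACHING THE LIMIT BY AVERAGING OVER ISLANDS

**Exchange perturbations.** Let $e_k(z)$ indicate that atoms $k$ and $k+1$ are both active at $z$. With independent $\xi_k$ of mean zero and variance one, we train with the atoms

$$\widetilde B_k=B_k+\sigma(\xi_{k-1}e_{k-1}-\xi_ke_k).\tag{7}$$

These still sum to one. For an edge $\phi_a=\sum_ka_kB_k$ with inputs $z_c$ and labels $y_c$, the expected squared loss is

$$\sum_c(y_c-\phi_a(z_c))^2+\sigma^2\sum_c\sum_ke_k(z_c)(a_{k+1}-a_k)^2.\tag{8}$$

This is an Eilers–Marx difference penalty, restricted to the adjacencies that the samples reveal.

**The exchange learner.** Set $m=\lceil N^{2/3}\rceil$ and $\sigma^2=pm^2$, and let $\bar y$ be the mean label. For each coordinate separately, train an edge $\phi_i$ on the centered labels by gradient flow on (8), from zero to convergence. Output the one-layer KAN $\hat f(x)=\bar y+\sum_i\phi_i(x_i)$, or zero if $n=0$. The constant $\bar y$ is added to all coefficients of one edge. The learner is index-blind because (8) is determined by the records and respects relabelling.

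**Theorem 7** (Upper bound)**.** *Let $f$ be additive and Lipschitz, with $\kappa\to\infty$ and $\kappa=O(\log N)$. The exchange learner satisfies*

$$\mathcal M\le(d+o(1))\frac IN+O(N^{-2/3}),\qquad \mathcal R=O\Big(\frac IN+\kappa^3N^{-2/3}\Big).\tag{9}$$

*If also $d=1$ and $N/G\to\infty$, then $\mathcal R\le(1+o(1))I/N+O(\kappa^3N^{-2/3})$.*

Theorem 7 allows $N\sqrt p/G\to0$, where $N$ footprints of size $\sqrt p/G$ cover almost none of the domain. Learnability is thus governed by the full support width $p/G$. Combining Theorems 5 and 7 with (4) gives the exact law.

**Corollary 8** (Optimal mitigation)**.** *Let $f$ be additive and $C^1$, with $d_f=d$.*

*(a) Under (5), the least total memorization of consistent index-blind learners is $(d+o(1))I/N$, and the exchange learner attains it.*

*(b) Let $G\sim pN/(\nu\log N)$ with $\nu>0$ fixed. If $\nu<2/3$, the least risk of an index-blind learner is $N^{-\nu+o(1)}$. If $\nu\ge2/3$, the exchange learner has risk at most $N^{-2/3+o(1)}$.*

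The usual exponent $2/3$ of Lipschitz regression therefore remains attainable at $G\sim\frac32\,pN/\log N$, and is lost if the constant $3/2$ is increased.

## 6 INDEPENDENT ATOM NOISE MISSES THE LIMIT IN ONE-LAYER KANS

CURB trains with $B_k+\sigma\xi_kq_k$, where $q_k$ is a curvature direction and the $\xi_k$ are independent across atoms and edges. In a one-layer KAN with design matrix $\Phi$, the expected squared loss is

$$|y-\Phi a|^2+a^\top Ha,\qquad H\succeq0\ \text{diagonal}.\tag{10}$$

This form holds for every choice of directions $q_k$, and it includes weight decay.

**Proposition 9** (Lower bound for independent atom noise)**.** *Fix $p$ and a continuous $f\not\equiv0$, and let $G\to\infty$ and $N/G\to\infty$. Run gradient flow on (10) from zero until time $t\in(0,\infty]$, where $H$ and $t$ may depend on the inputs but not on the labels. If this learner is consistent, then $\mathcal M\ge c_0G/N$ for large $N$, with $c_0=c_0(f,d,p)>0$.*

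For fixed $p$ in the setting of Corollary 8(a), exchange perturbations thus improve on this form of CURB by a factor $\Omega(e^{pN/G})$. By Theorem 5, no consistent index-blind method of any depth improves on them at leading order.

## 7 CONCLUSION

In regime (5), a consistent index-blind KAN must memorize at least $1/N$ per island for a nondegenerate target. Exchange perturbations show that this is exact for additive targets. Any further improvement must break the symmetry, for example through a base branch, grid extension or a penalty over the whole grid.

The results are asymptotic, and the lower bound concerns fine grids and Gaussian noise. It does not cover the sparse outliers, coarse grids or first-layer SiLU branches that appear in the experiments of Anonymous (2026). Whether the constant $d_f$ is attained for every non-additive target remains open.

## A ISLAND LEMMAS

Put $\lambda=N/G$. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$.

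Fix a coordinate and write $x=(z,u)$, where $z$ is that coordinate. Extend the inputs to a Poisson process of intensity $N$ on $[0,\infty)\times[0,1)^{d-1}$. The learner receives the points with $z<1$, listed in the order of independent uniform marks.

Scan the cells from the left. End a *block* whenever an occupied cell followed by $p$ empty cells has just been read. Block $j\ge1$ has left endpoint $s_j$, length $\ell_j$ and $n_j$ points. Its *core* $J_j^\circ$ is the block without its last $p$ cells. Two occupied cells share an atom exactly when their indices differ by at most $p$. Hence the samples in a block form one island.

**Lemma 10** (Block statistics)**.** *The blocks, with their points in relative position, are i.i.d. Moreover:*

*(a) $\mathbb E\#\{j:s_j<1\}\le I+1$. If $p/G\to0$ and $\varphi$ is continuous with compact support in $(0,1)$, then $\mathbb E\sum_j\varphi(s_j)=I(\int\varphi+o(1))$.*

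*(b) $\mathbb E\ell_1=1/I$ and $\mathbb En_1=N/I$. Also $\mathbb P(I\ell_1\le\beta)\le\beta$ for $\beta>0$, and $\mathbb P(I\ell_1>3k)\le2^{-k}$ for integers $k\ge1$.*

*(c) For bounded $\varphi$,*
$$\mathbb E\Big(\sum_{c\in\text{block }1}\varphi(u_c)-N\ell_1\int\varphi\Big)^2=\frac NI\int\varphi^2.$$

*Proof.* Cells are i.i.d. and block ends are stopping times, so blocks are i.i.d. The terminating pattern has probability $q=(1-e^{-\lambda})e^{-p\lambda}=I/G$ and cannot overlap itself. Thus each grid point $b/G$ with $b>p$ is a block end with probability $q$, and no earlier point is. Summing over $b$ gives (a), and a union bound gives $\mathbb P(I\ell_1\le\beta)\le\beta$.

The elementary renewal theorem gives $\mathbb E[G\ell_1]=1/q$. By Markov's inequality, a window of $\lceil2/q\rceil\le3/q$ cells contains the pattern with probability at least $1/2$. Using $k$ disjoint windows gives the upper tail. The mean of $n_1$ and part (c) are Wald's first and second identities for sums over cells. □

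**Lemma 11** (Moving blocks)**.** *Let $X'$ arise from $X$ by reordering consecutive blocks contained in $[p/G,1]$, with each point keeping its mark and its other coordinates. Suppose block $j$ is displaced by $D$. For an index-blind learner and any fixed label vector, the random functions $\hat f_X(z,u)$ and $\hat f_{X'}(z+D,u)$, restricted to $z\in J_j^\circ$, have the same law.*

*Proof.* Assign atom $k$ to the block containing cell $k$. Every atom active in a core is assigned to that block, and every sample lies in a core. The permutation of cells therefore defines a relabelling that carries the records of $X$ to those of $X'$. It also carries the record of $z\in J_j^\circ$ to that of $z+D$. Apply Definition 1. □

We need two further facts about one edge. Jensen's inequality and $\int B_k\le1/G$ give

$$\|\phi_a\|^2\le|a|^2/G.\tag{11}$$

Let $\tau(z)\in[0,1]$ be the sum of the untouched atoms. An interior atom is untouched with probability $e^{-(p+1)\lambda}$, so

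$$\mathbb E\int_0^1\tau\le e^{-(p+1)\lambda}+\frac{2p}G=\frac{\lambda}{e^\lambda-1}\cdot\frac IN+\frac{2\kappa}N.\tag{12}$$

**Lemma 12** (Exchange penalty)**.** *On the touched atoms, write (8) as $|y-\Phi a|^2+a^\top\Lambda a$, with $\sigma^2=pm^2$. Put $Q=\Phi^\top\Phi+\Lambda$. Then $|a|^2\le4p\,a^\top Qa$. If atom $k$ is touched by an island of $n_*$ samples, then $(Q^{-1})_{kk}\le1/n_*+2/m$.*

*Proof.* **Coercivity.** The value $\phi_a(z_c)$ is a convex combination of the active coefficients. Each of them therefore satisfies
$$a_k^2\le2\phi_a(z_c)^2+2p\sum_le_l(z_c)(a_{l+1}-a_l)^2.$$
Sum over the $p+1\le2p$ active atoms and over $c$, and use $\sigma^2\ge p$.

**Diagonal entries.** Take $m'=\min(m,n_*)$ consecutive samples of the island, including one that touches $k$. Their active atoms form an interval containing at most $pm$ adjacent pairs, each of which is penalized in (8). By Cauchy–Schwarz, the oscillation of $a$ on this interval is at most
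$$\sqrt{pm\,a^\top\Lambda a}\,/\sigma=\sqrt{a^\top\Lambda a/m}.$$
Comparing $a_k$ with the mean of $\phi_a$ over these samples gives
$$|a_k|\le\frac{|\Phi a|}{\sqrt{m'}}+\sqrt{\frac{a^\top\Lambda a}m},\qquad\text{so}\qquad a_k^2\le\Big(\frac1{m'}+\frac1m\Big)a^\top Qa.$$
Finally, $(Q^{-1})_{kk}=\sup_{a\ne0}a_k^2/a^\top Qa$. □

## B PROOFS OF THE MAIN RESULTS

### B.1 Proof of Lemma 2

*Proof.* Take two training sets related by $\pi$. Couple the first-layer initialization and atom noise through $\pi$, and let all other randomness agree. For interior $k$, both $B_k(z)$ and the CURB direction $q_k(z)$ are fixed functions of $Gz-k$ that vanish when $k$ is inactive.

Suppose the parameters of the two runs are related by $\pi$. Then their hidden values, predictions and losses agree on every sample. Their first-layer gradients are related by $\pi$, and their other gradients agree. The listed updates use only such gradients, coordinatewise operations, linear combinations and norms. By induction they preserve the relation. Held-out losses agree as well, so the same model is selected. □

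### B.2 Proof of Proposition 4

*Proof.* Choose a coordinate with $v=\int\mathrm{Var}_zf(z,u)\,du>0$. Draw $z,z'$ from independent uniform cells with a common uniform offset, and draw $u$ uniformly. Since $p/G=\kappa/N\to0$, the active sets of $z$ and $z'$ are disjoint and interior with probability $1-o(1)$. Both sets are then untouched with probability at least $e^{-2(2p+1)\lambda}\ge e^{-6\kappa}$.

In that case, swapping the two sets fixes all training records. Thus $\hat f(z,u)$ and $\hat f(z',u)$ have the same conditional law, and their mean squared errors sum to at least $\frac12(f(z,u)-f(z',u))^2$. Averaging gives $2\mathcal R\ge e^{-6\kappa}(v-o(1))$. □

### B.3 Proof of Theorem 5

*Proof.* **Reduction to variance.** Let $\mathcal V=\mathbb E\|\hat f-\mathbb E[\hat f\mid X,\omega]\|^2$, so that $\mathcal V\le\mathcal R$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that a square-integrable function $Z$ of independent variables satisfies $\mathrm{Var}\,Z\le\sum_c\mathbb E(Z-Z_c)^2$ whenever $Z_c$ does not depend on variable $c$. Applied to $\hat f(x)$ given $(X,\omega)$, it yields $\mathcal V\le\mathcal M$.

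We prove $\mathcal V\ge(d_f-o(1))I/N$ for consistent learners. This also proves the risk bound for all learners: since $I/N\to0$, a learner that violates it along a subsequence is consistent along that subsequence.

The plan is to construct a random function $W$, of conditional mean zero, with which $\hat f$ must correlate.

**Scales and good events.** Fix a coordinate, and write $g=\partial_zf$ and $\gamma(z)=\int g(z,u)^2du$. Fix $\beta\in(0,1/3)$ and a $C^1$ function $\psi(z,u)$ that vanishes for $z$ outside a compact subset of $(0,1)$. Write $\psi_s=\psi(s,\cdot)$. Constants may depend on $f,\beta,\psi$. Set

$$r=\lceil\log^{5/4}N\rceil,\qquad\delta=r/I,\qquad\theta=\log^{-1/10}N.$$

By (4) and (5),

$$\delta\to0,\qquad\delta^2N/I\to0,\qquad I/N\to0,\qquad pI/G\le\kappa e^{-\kappa}\to0.\tag{13}$$

Let $w_j$ indicate that $\beta\le I\ell_j\le1/\beta$ and $n_j\le N/(\beta I)$. It is independent of $s_j$, and $\bar w=\mathbb Ew_j\ge1-3\beta$ by Lemma 10(b) and Markov's inequality. Let $\chi_j(z)$ be the uniform probability density on $J_j^\circ$. If $w_j=1$, its height is $(1+o(1))/\ell_j=O(I)$, uniformly in $j$.

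For $j\ge0$, put $D_j=\ell_{j+1}+\dots+\ell_{j+r}$ and define

$$E_j=\{|D_j/\delta-1|\le\theta,\quad n_{j+1}+\dots+n_{j+r}\le4N\delta\}.$$

The variables $I\ell_j$ have mean one and uniformly exponential tails. By Bernstein's inequality, the first condition fails with probability at most $2e^{-c_1\theta^2r}$, which is negligible. When it holds, the $r$ blocks lie in an interval of length $2\delta$ that starts at a stopping time. That interval contains a Poisson$(2N\delta)$ number of points, and $N\delta\ge r$. Hence $\mathcal E=\bigcap_{0\le j\le N}E_j$ fails with negligible probability.

On $\mathcal E$ we have $s_{r+1}\le2\delta$. Moreover, every block starting in $[0,1]$ has index at most $2I+r+1\le N$.

Call $j$ *relevant* if $w_j=1$ and $s_j$ lies within $2\delta$ of the $z$-support of $\psi$. There are always $O(I)$ relevant indices, and only they contribute to the sums below.

**Moving one island.** Let $X'$ be obtained by moving block $j$ past the next $r$ blocks. Then $X'$ has the same law as $X$. In $X'$, the moved block has index $j+r$ and left endpoint $s_j+D_j$, and the event $E_j$ becomes $E_{j-1}$.

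For relevant $j$, on $E_j$, all moved blocks lie in $[p/G,1]$ once $N$ is large. Put

$$v_j=f(X')-f(X)\in\mathbb R^n,\qquad L_j=\exp\big(v_j^\top\epsilon-|v_j|^2/2\big).$$

Thus $L_j$ is the likelihood ratio of the labels under $X'$ against $X$. Lemma 11 gives

$$\mathbb E\big[w_j\mathbf 1_{E_j}L_j\langle\hat f,\chi_j\psi_{s_j+D_j}\rangle\big]=\mathbb E\big[w_{j+r}\mathbf 1_{E_{j-1}}\langle\hat f,\chi_{j+r}\psi_{s_{j+r}}\rangle\big].\tag{14}$$

Sum (14) over $j\ge1$. From both sides subtract the left-hand sum with $L_j$ replaced by $1$, and divide by $\delta$. The result is

$$\mathbb E\langle\hat f,W\rangle=\mathbb E\langle\hat f,U\rangle,\tag{15}$$

where

$$W=\sum_jw_j\mathbf 1_{E_j}\frac{L_j-1}\delta\,\chi_j\psi_{s_j+D_j},\qquad U=\sum_jw_j\chi_j\,\frac{\mathbf 1_{E_{j-r-1}}\psi_{s_j}-\mathbf 1_{E_j}\psi_{s_j+D_j}}\delta.$$

Events with negative index are taken to be empty.

**Consistency fixes the correlation.** On $\mathcal E$, the fraction in $U$ equals $-\partial_z\psi(s_j,\cdot)+o(1)$, uniformly over relevant $j$. For $j\le r$ this holds because $\psi$ vanishes near $z=0$.

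The cores are disjoint, so $\|U\|_\infty=O(I)$ on $\mathcal E$, and $\|U\|_\infty=O(N^2)$ always. Hence $\mathbb E\|U\|^2=O(I^2)$, and consistency gives $\mathbb E\langle\hat f-f,U\rangle=o(I)$. By (15), Lemma 10(a) and integration by parts,

$$\begin{aligned}\mathbb E\langle\hat f,W\rangle&=-\mathbb E\sum_jw_j\int f(s_j,u)\,\partial_z\psi(s_j,u)\,du+o(I)\\&=\bar wI\int g\psi+o(I).\end{aligned}\tag{16}$$

**Size of $W$.** Let $\mathbf g_j\in\mathbb R^n$ have entries $g(s_j,u_c)$ on block $j$ and zero elsewhere. Take a relevant $j$ for which $E_j$ holds.

On the $O(N/I)$ points of block $j$, uniform continuity of $g$ shows that the entries of $v_j/\delta-\mathbf g_j$ are uniformly $o(1)$. At most $4N\delta$ other points move, each by $\ell_j=O(1/I)$. Therefore

$$|v_j/\delta-\mathbf g_j|^2=o(N/I)+O(N\delta/r^2)=o(N/I).$$

In particular, $|v_j|^2=O(\delta^2N/I)=o(1)$ by (13). The Gaussian identity

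$$\mathbb E\big[(L_j-1-v_j^\top\epsilon)^2\mid X\big]=e^{|v_j|^2}-1-|v_j|^2=O(|v_j|^4)$$

now shows that $(L_j-1)/\delta-\mathbf g_j^\top\epsilon$ has conditional second moment $o(N/I)$.

Define
$$W^0=\sum_jw_j\mathbf 1_{E_j}(\mathbf g_j^\top\epsilon)\,\chi_j\psi_{s_j}.$$
There are $O(I)$ terms, with disjoint supports and $\|\chi_j\|^2=O(I)$. Also $\psi_{s_j+D_j}-\psi_{s_j}=o(1)$ uniformly on $E_j$. It follows that

$$\mathbb E\|W-W^0\|^2=o(NI).\tag{17}$$

Lemma 10(c), applied given $s_j$ with $\varphi=g(s_j,\cdot)^2$, gives

$$\mathbb E\big[w_j|\mathbf g_j|^2\|\chi_j\|^2\mid s_j\big]\le(1+o(1))N\gamma(s_j)+O\big(I\sqrt{N/I}\big)=N\gamma(s_j)+o(N).$$

Multiply by $\|\psi_{s_j}\|^2$ and sum using Lemma 10(a). This yields

$$\mathbb E\|W^0\|^2\le NI\Big(\int\gamma\psi^2+o(1)\Big).\tag{18}$$

**Combining coordinates.** Construct $W_i$ and $W_i^0$ in each coordinate $i$, from test functions $\psi_i$. For $i\ne i'$, a pair of blocks contributes to $\mathbb E[\langle W_i^0,W_{i'}^0\rangle\mid X]$ at most a constant times the number of samples they share. This is because their two densities depend on different variables and each integrates to one. Each sample lies in one such pair, so $\mathbb E\langle W_i^0,W_{i'}^0\rangle=O(N)=o(NI)$.

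Each $W_i$ has mean zero given the extended inputs and the seed. Cauchy–Schwarz therefore gives

$$\Big(\sum_i\mathbb E\langle\hat f,W_i\rangle\Big)^2\le\mathcal V\cdot\mathbb E\Big\|\sum_iW_i\Big\|^2.$$

With (16)–(18), whenever the denominator below is positive,

$$\liminf\frac{N\mathcal V}I\ge(1-3\beta)^2\,\frac{\big(\sum_i\int\psi_i\,\partial_if\big)^2}{\sum_i\int\gamma_i(x_i)\,\psi_i^2}.\tag{19}$$

**Choice of test functions.** We may assume $d_f>0$. By uniform approximation, (19) extends to continuous $\psi_i$ with the same support condition. Take $\psi_i=\zeta_i(x_i)\,\partial_if/\gamma_i(x_i)$, where $0\le\zeta_i\le1$ is continuous with compact support in the open set $\{z\in(0,1):\gamma_i(z)>0\}$. The fraction in (19) becomes

$$\frac{(\sum_i\int\zeta_i)^2}{\sum_i\int\zeta_i^2}\ge\sum_i\int\zeta_i.$$

Let each $\zeta_i$ increase to the indicator of that set, and let $\beta\to0$. □

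### B.4 Proof of Proposition 6

*Proof.* **The learner.** Put $K=N/(I\sqrt{\log N})\ge N^{2/3}$. Call an island *heavy* if it has at least $K$ samples. Rank the heavy islands by mean label, breaking ties by sample order. Each atom touched by a heavy island receives as its coefficient the number of samples in lower-ranked heavy islands, divided by $n$. All other coefficients are zero. This one-edge KAN is index-blind and takes values in $[0,1]$.

**The ranking is correct.** Outside an event of negligible probability, $n\le2N$ and every interval of length $K/(8N)$ contains at most $K/2$ samples. This follows from Poisson tail bounds on an overlapping cover by intervals of twice that length.

The mean input of a heavy island then lies at least $K/(16N)$ to the left of its last sample. Hence the mean inputs of distinct heavy islands differ by at least $K/(16N)$. The mean noise of a heavy island is Gaussian with variance at most $1/K$, also after one $\epsilon_c$ is set to zero. Since $K^3/N^2\ge\log^{3/2}N$, each of these rankings differs from the spatial order with negligible probability.

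The quantity $\epsilon_c^2M_c=\|\hat f-\hat f^{(c)}\|^2$ is at most one, and it vanishes when both rankings are correct. Thus $\mathcal M$ is negligible.

**Consistency.** By (4), $\kappa\to\infty$ and $\kappa\le\log N$. By Lemma 10(a,b), the longest block meeting $[0,1)$ has length $o(1)$ in probability. By Lemma 10(a,c), the blocks that start in $[0,1)$ and have fewer than $K$ points have expected total length at most
$$(I+1)\big(K+\sqrt{N/I}\big)/N=o(1).$$
Non-heavy islands hold at most $(I+1)K=o(N)$ samples in expectation. The non-core cells have expected total length at most $(I+1)p/G=o(1)$.

So the cores of complete heavy blocks fill all but $o(1)$ of $[0,1]$, in probability. On these cores, a correct ranking and the Glivenko–Cantelli theorem give $\hat f(z)=(z+o(1))(1-\tau(z))$. Now (12) and boundedness give $\mathcal R\to0$. □

### B.5 Proof of Theorem 7

*Proof.* **Linear representation.** The event $n=0$ has negligible probability. Let $P$ be the centering projection on $\mathbb R^n$. In coordinate $i$, let $B(z)$ be the vector of touched atoms and put $\eta_i(z)=\Phi Q^{-1}B(z)$, with the notation of Lemma 12. Then

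$$\hat f(x)=\Big(\frac{\mathbf 1}n+\sum_iP\eta_i(x_i)\Big)^{\!\top}y.$$

Given $n$, the vectors $P\eta_i(x_i)$ are independent. They have mean zero by exchangeability of the samples, and they are orthogonal to $\mathbf 1$. Hence

$$\mathcal M\le d\,\Gamma+O(1/N),\qquad\Gamma=\mathbb E\int_0^1|\eta_1(z)|^2dz.\tag{20}$$

**One unit per island.** From $\Phi^\top\Phi\preceq Q$ and (11), we get $\Gamma\le\mathbb E\,\mathrm{tr}(Q^{-1})/G$. A block inside $[0,1]$ touches at most $\min(G\ell_j,2pn_j)$ atoms. At most one block is cut by the right boundary, and it touches at most $2p$ atoms per sample. Block $j$ is independent of $s_j$, so Lemmas 10(a) and 12 give

$$\Gamma\le\frac{I+1}N\,\mathbb E\min\Big(\frac{N\ell_1}{n_1},2\kappa\Big)+\frac{2\kappa}N+\frac4m.$$

Put $\mu=N/I\ge e^\kappa$. By Lemma 10(b,c), outside an event of probability $\mu^{-1/4}+\mu^{-1/3}$ we have $N\ell_1\ge\mu^{3/4}$ and $|n_1-N\ell_1|\le\mu^{2/3}$. The expectation above is therefore at most
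$$(1-\mu^{-1/12})^{-1}+4\kappa\mu^{-1/4}=1+o(1).$$
Thus $\Gamma\le(1+o(1))I/N+O(N^{-2/3})$, and (20) gives the bound on $\mathcal M$.

**Bias of one edge.** Write $f=f_0+\sum_if_i(x_i)$ with $\int f_i=0$. Let $\mathbf f_i$ be the vector of sample values of $f_i$. Then $\eta_i^\top\mathbf f_i=\phi_{\bar a}$, where $\bar a$ minimizes (8) with labels $\mathbf f_i$.

Set $a_k^*=f_i(\min(k/G,1))$ on touched atoms and zero elsewhere. Then $|\phi_{a^*}-f_i|\le C(p/G+\tau)$, and $\tau$ vanishes at the samples. Every penalized difference of $a^*$ is $O(1/G)$. Since the objective is quadratic and nonnegative,

$$(\bar a-a^*)^\top Q(\bar a-a^*)\le|\mathbf f_i-\Phi a^*|^2+a^{*\top}\Lambda a^*\le Cnm^2(p/G)^2.$$

By (11) and Lemma 12,
$$\mathbb E\|\phi_{\bar a}-\phi_{a^*}\|^2\le CNm^2(p/G)^3=O(\kappa^3N^{-2/3}).$$
With (12), this gives

$$\mathbb E\|\eta_i^\top\mathbf f_i-f_i\|^2=O\Big(\frac\lambda{e^\lambda-1}\cdot\frac IN+\kappa^3N^{-2/3}\Big).\tag{21}$$

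**Total risk.** Since $Q\mathbf 1=\Phi^\top\mathbf 1$, we have $\eta_i^\top\mathbf 1=1-\tau\in[0,1]$. Centering $\mathbf f_i$ therefore changes $\eta_i^\top\mathbf f_i$ by $O(1/N)$ in mean square. The sample mean of $f$ estimates $f_0$ with the same accuracy.

The remaining bias terms are $\eta_i^\top P\mathbf f_l$ with $l\ne i$. Given $n$, the entries of $\mathbf f_l$ are i.i.d., centered and independent of $\eta_i$. Each such term thus has mean square $O(\Gamma)$.

For this linear learner, $\mathcal R$ is $\mathcal M$ plus the mean squared bias, which proves (9). If $d=1$, there are no terms with $l\ne i$. If also $\lambda\to\infty$, the first term in (21) is $o(I/N)$. This proves the last claim. □

### B.6 Proof of Proposition 9

*Proof.* **Comparison with ridge regression.** We may assume $t<\infty$. Indeed, given the inputs, a sufficiently large finite time approximates the limiting linear map arbitrarily well. Put $A=\Phi^\top\Phi$. After rescaling time, the coefficients are $S\Phi^\top y$, where $S=\varphi(A+H)$ and $\varphi(s)=(1-e^{-ts})/s$.

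Let $\widetilde H=H+\mathrm{Id}/t$. The matrix $S$ commutes with $A+\widetilde H$, and the scalar bounds $1\le(s+1/t)\varphi(s)\le2$ give

$$(A+\widetilde H)^{-1}\preceq S\preceq2(A+\widetilde H)^{-1}.$$

The conditional mean coefficients $\bar a=S\Phi^\top f(X)$ therefore satisfy $\bar a^\top\widetilde H\bar a\le4n\|f\|_\infty^2$.

**Many atoms are weakly penalized.** Call an atom *soft* if $\widetilde H_{kk}\le K\lambda$. By (11), the other atoms contribute to $\bar f=\mathbb E[\hat f\mid X]$ a function of squared norm at most $4dn\|f\|_\infty^2/(KN)$. Choose the constant $K$ so that this is at most $\|f\|^2/16$ when $n\le2N$.

With probability $1-o(1)$, we have $n\le2N$ and, by consistency, $\|\bar f-f\|\le\|f\|/4$. Then $f$ has norm at most $\|f\|/2$ outside the supports of the soft atoms. These supports must cover measure at least $3\|f\|^2/(4\|f\|_\infty^2)$, so there are at least $c_1G$ soft atoms.

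For an interior atom, $A_{kk}$ has mean $c_p\lambda$, with $c_p>0$, and variance at most $\lambda$. By the Chebyshev and Markov inequalities, with probability $1-o(1)$ all but $o(G)$ atoms have $A_{kk}\ge c_p\lambda/2$.

**Corruption fit.** Each row of $\Phi$ has at most $d(p+1)$ nonzero entries. Testing on coordinate vectors gives

$$\alpha_c=(\Phi S\Phi^\top)_{cc}\ge\sup_{a\ne0}\frac{(\Phi a)_c^2}{a^\top(A+\widetilde H)a}\ge\frac1{d(p+1)}\sum_k\frac{\Phi_{ck}^2}{A_{kk}+\widetilde H_{kk}}.$$

Summing over $c$ yields $\sum_c\alpha_c\ge c_2G$ on the events above.

**Population footprint.** The response $\Delta_c$ is an orthogonal sum of a constant and $d$ centered univariate splines. Equivalence of norms for polynomials of degree $p$ on each cell gives $\|\Delta_c\|_\infty^2\le CG\|\Delta_c\|^2$. Hence $M_c\ge\alpha_c^2/(CG)$. With probability $1-o(1)$,

$$\sum_cM_c\ge\frac{(\sum_c\alpha_c)^2}{CGn}\ge\frac{c_2^2}{2C}\cdot\frac GN.$$

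The learner is linear in the labels, so taking expectations gives the bound on $\mathcal M$. □
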